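# A Sharp 6 dB Limit on Adaptive Energy Allocation in Gaussian Noise, up to a Factor e in Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much energy can be saved by choosing the amplitudes of a fixed waveform from past measurements. The noise is Gaussian with known covariance, and the average energy is at most $E_0$ at every admissible parameter value. Given any such strategy, we construct from one non-adaptive measurement of energy $4E_0$ an output whose distribution is at most $e\approx2.718$ times that of the adaptive output. Its risk is therefore at most $e$ times the adaptive risk, for every nonnegative loss and at every admissible parameter. This holds for all parameter sets, dimensions, signal-to-noise ratios and numbers of steps. The constant 4 is exact: below it no finite risk factor is possible, even for the mean-squared error (MSE) of a scalar.

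For each closed parameter set, we also find the exact energy threshold for a bounded risk factor over all losses, where the factor may now depend on the dimension. The threshold is a geometric constant between 1 and 4, it equals 1 precisely for convex sets, and a two-step strategy attains it. When the waveform shape is adaptive as well, the sharp worst-case constant is $4\kappa$, where $\kappa$ is determined by the waveform library.

## 1 Introduction

A sensor under an average energy constraint can economize when its first measurements are conclusive and spend more when they are not. Rangarajan, Raich and Hero [1] proposed this idea for estimation in linear Gaussian models. With allocation rules that know the true parameter, they obtained MSE gains of about 1.65 dB in two steps and more than 5 dB in fifty. Their passage to rules that do not know the parameter has a gap (Section 2.2). This leaves their underlying question unanswered: how much can an implementable allocation gain, and for which problems?

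An obvious way to bound the gain is to cut the adaptive strategy off at energy $cE_0$. It may then fail to finish with probability $1/c$. An additive error of this size says nothing when the loss is unbounded or the risk is very small, and very small risks are where adaptation helps most.

Our main result replaces the additive error by a multiplicative one. Let $Z$ be the output of any strategy with a fixed waveform shape. Theorem 4.1 constructs an output $\tilde Z$ from a single measurement of energy $4E_0$ such that

$$\mathbb P_\theta(\tilde Z\in D)\le e\,\mathbb P_\theta(Z\in D)$$

for every event $D$ and every $\theta$ at which the strategy has average energy at most $E_0$. The construction uses neither the loss nor the parameter set. Consequently every Bayes or minimax lower bound for a fixed Gaussian measurement transfers to adaptive energy allocation, at a price of 4 in energy and $e$ in risk. The constant 4 cannot be lowered. We do not determine the best risk factor at that energy, but show that it lies between $4/3$ and $e$.

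Note: As in [1], the parameter is deterministic. Energy is averaged over the noise at each parameter value, and not over a prior.

### 1.1 Related Work - Waveform Design

Adaptive sensing of sparse signals gains by moving energy toward promising coordinates [2, 3], and limits on the resulting MSE are given in [4]. These results concern particular signal classes and losses. Section 6 finds the worst case over all classes and losses. It is the product of a factor 4 due to the random total energy and a factor $\kappa$ due to the choice of waveform.

### 1.2 Related Work - Sequential Design for Estimation

For an unrestricted normal mean, a fixed sample size is minimax [5]. For two simple hypotheses, sequential testing saves a factor tending to 4 as the errors vanish [6, 7], and the same 6 dB appears in communication with decision feedback [8].

The closest result to ours is due to Doerks, Ekström and Wang [9]. For two possible drifts of a Brownian motion, they prove that the factor never exceeds 4 when both error probabilities are below $1/2$. They preserve the errors exactly, which is impossible for general problems (Theorem 4.4). Balagopalan et al. [10] convert fixed-confidence best-arm algorithms to fixed budgets with logarithmic overhead. Li and Liu [11] reproduce one stopped experiment from another on a finite parameter set, with a random sample size on both sides. Table 1 compares these results.

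| Literature | Parameter set | Criterion | Comparison |
|---|---|---|---|
| [6, 7] | two points | error probabilities | factor 4 in the limit |
| [9] | two points | error probabilities | factor at most 4, same errors |
| [10] | bandit models | probability of a wrong arm | logarithmic factors |
| [11] | finite | all decision problems | both schemes sequential |
| This paper | arbitrary | all nonnegative losses | factor 4, risk within $e$ |

Table 1: Comparison theorems for sequential procedures.

We use several earlier ideas. Repeating an inconclusive measurement goes back at least to Forney [12], and Lalitha and Javidi [13] used two phases to attain sequential testing exponents. For finite sets, the geometric condition of Section 5 is closely related to Tuncel's region of error exponents [14]. Lemma 4.2 rests on Hamilton's gradient estimate [15] and is a stopping-time relative of Borell's reverse hypercontractivity [16]. Section 4.4 uses a Bernoulli race [17]. The main new ingredient is a comparison between two halves of the data, which forces the strategy to finish while keeping the likelihood ratio bounded.

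Section 2 states the problem and Section 3 gives a two-step strategy. Section 4 proves the limit for all strategies, and Section 5 computes the gain on a given parameter set. Section 6 treats changing waveforms, and Section 7 gives applications.

## 2 Problem Statement

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$. The measurements are

$$y_i=\sqrt{E_i}\,H(u_i)\theta+n_i,\qquad i=1,\dots,N, \tag{1}$$

where $\theta\in\Theta\subset\mathbb R^M$, $u_i$ is a unit-norm waveform, $H$ is a known matrix-valued linear map, and the $n_i$ are independent $\mathcal N(0,I)$ vectors. Complex models and known noise covariances reduce to (1) by stacking real and imaginary parts and whitening.

A *strategy* chooses each $E_i>0$, and decides when to stop, as measurable functions of past measurements and an independent random seed. It does not know $\theta$. On stopping it returns an output $Z$ in a measurable space, which may be an estimate, a decision or the entire record. Put $\tau=\sum_{i\le N}E_i$, with $\tau=\infty$ if the strategy never stops. The average energy constraint is

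$$\mathcal E(\theta):=\mathbb E_\theta\tau\le E_0\qquad\text{for all }\theta\in\Theta. \tag{2}$$

For a loss $L\ge0$, the risk is $\mathbb E_\theta L(\theta,Z)$.

Until Section 6 the shape $u_i=u$ is fixed. Renaming the signal $H(u)\theta$ as $\theta$, and its dimension as $M$, gives

$$y_i=\sqrt{E_i}\,\theta+n_i. \tag{3}$$

Since $\Theta$ is arbitrary, this includes signals that depend nonlinearly on a delay, angle or phase.

Let $X_t=t\theta+W_t$, where $W$ is standard Brownian motion in $\mathbb R^M$, and let $\mathcal F_t$ be generated by the seed and the path up to time $t$. With $t_i=E_1+\dots+E_i$, the strong Markov property shows that $y_i=(X_{t_i}-X_{t_{i-1}})/\sqrt{E_i}$ realizes (3). Thus $\tau$ is a stopping time and $Z$ is $\mathcal F_\tau$-measurable.

### 2.1 Non-adaptive strategy

A non-adaptive rule of energy $B$ is a randomized function of $X_B\sim\mathcal N(B\theta,BI)$. Given $X_B$, the path on $[0,B]$ is a Brownian bridge whose law does not involve $\theta$. Such a rule can therefore regenerate the path and split it into independent measurements. In particular, it can reproduce any strategy that obeys the strict constraint $\tau\le B$.

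We use the following form of the Neyman–Pearson lemma. If an event $D$ is determined by a non-adaptive rule of energy $B$, then for all $\theta,y\in\mathbb R^M$,

$$\mathbb P_\theta(D)\ge\Phi\Big(\Phi^{-1}\big(\mathbb P_y(D)\big)-\sqrt B\,\|\theta-y\|\Big). \tag{4}$$

We say that a pair $(c,K)$ *suffices on* $\Theta$ if the following holds. For every $E_0>0$, every nonnegative loss and every strategy satisfying (2), some non-adaptive rule of energy $cE_0$ has at most $K$ times its risk at every $\theta\in\Theta$.

### 2.2 Omniscient and implementable strategies

Theorem 7.1 of [1] asserts that averaging many low-energy experiments recovers the MSE of a rule that knows $\theta$. Equations (127) and (159) there omit the cross terms due to the common bias of these experiments, which averaging does not remove.

The assertion conflicts with the van Trees inequality [18]. In (3), take $\Theta=[-a,a]$ and the prior $q(\theta)=a^{-1}\cos^2(\pi\theta/2a)$. The joint score is $S=X_\tau-\tau\theta+q'/q$. For an estimator of finite Bayes risk, integration by parts gives $\mathbb E[(\hat\theta-\theta)S]=1$. Wald's identities give $\mathbb ES^2\le E_0+\pi^2/a^2$. Hence

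$$\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge(E_0+\pi^2/a^2)^{-1}.$$

The complex estimator used as the benchmark in [1] has MSE $2/E_0$ in these units, so a uniform 5 dB improvement is impossible on a long interval. We use no result of [1] below.

## 3 Parameter Independent Two-step Strategy

The two-step rule of [1] measures again when the first noise sample is large. That noise cannot be observed, but the distance from the measurement to $\Theta$ can.

Let $\Theta$ be closed and let $\Pi(y)$ be a measurably chosen nearest point of $\Theta$. Write $\bar y_i=y_i/\sqrt{E_i}$ and $\rho=E_0^{-1/4}$.

- *Step 1:* Use $E_1=E_0-1$. If $\|\bar y_1-\Pi(\bar y_1)\|\le\rho$, stop and return $\hat\theta=\Pi(\bar y_1)$.
- *Step 2:* Otherwise use $E_2=E_0^2$ and return $\hat\theta=\Pi(\bar y_2)$.

**Lemma 3.1.** *For fixed $M$ and all large $E_0$, this strategy satisfies (2). For each fixed $r>0$, as $E_0\to\infty$,*

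$$\sup_{\theta\in\Theta}\mathbb P_\theta(\|\hat\theta-\theta\|\ge r)\le\exp\big(-E_0r^2/2+o(E_0)\big). \tag{5}$$

*Proof.* Step 2 occurs only if $\|n_1\|>\rho\sqrt{E_1}$. This has probability $o(E_0^{-2})$, which gives (2). The error is at most $\rho+\|n_1\|/\sqrt{E_1}$ when the strategy stops at Step 1, and at most $2\|n_2\|/E_0$ otherwise. The probability in (5) is thus at most

$$\mathbb P\big(\|n_1\|\ge(r-\rho)\sqrt{E_1}\big)+\mathbb P\big(\|n_2\|\ge rE_0/2\big).$$

Since $\mathbb P(\|n_1\|\ge x)=\exp(-x^2/2+o(x^2))$, the claim follows. □

For $\Theta=\{0,1\}$, the MSE is therefore at most $\exp(-E_0/2+o(E_0))$. Now take any non-adaptive estimator $\tilde\theta$ of energy $B$. Under $\mathbb P_{1/2}$, one of the events $|\tilde\theta|\ge1/2$ and $|\tilde\theta-1|\ge1/2$ has probability at least $1/2$. By (4),

$$\max_{\theta\in\{0,1\}}\mathbb E_\theta(\tilde\theta-\theta)^2\ge\tfrac14\Phi(-\sqrt B/2)=\exp\big(-B/8+o(B)\big). \tag{6}$$

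If $B=cE_0$ with $c<4$, the ratio of the worst-case MSEs grows exponentially in $E_0$.

## 4 Performance Limit of Any N-step Procedure

**Theorem 4.1.** *Let a strategy for model (3) and an energy $B>0$ be given. There is a randomized function $\tilde Z$ of $X_B$, depending only on the strategy and on $B$, such that*

$$\mathbb P_\theta(\tilde Z\in D)\le\exp\left(\frac{2\mathcal E(\theta)}{B-2\mathcal E(\theta)}\right)\mathbb P_\theta(Z\in D) \tag{7}$$

*for every measurable $D$ and every $\theta$ with $\mathcal E(\theta)\le B/4$. In particular, if (2) holds and $B=4E_0$, then*

$$\mathbb E_\theta L(\theta,\tilde Z)\le e\;\mathbb E_\theta L(\theta,Z)$$

*for all $\theta\in\Theta$ and all losses $L\ge0$.*

### 4.1 The non-adaptive rule

Put $s=B/2$ and $g=(1-\tau/s)_+$. A *replay from* $x\in\mathbb R^M$ runs the strategy, with a fresh seed, on a fresh Brownian bridge from $0$ to $x$ over $[0,s]$. It accepts the output with probability $g$. A replay that has not stopped before $s$ is rejected.

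Let $h(x)$ be the probability of acceptance, and let $R(x,D)$ be the probability of acceptance with an output in $D$. Neither depends on $\theta$, and for every $\theta$,

$$h(X_s)=\mathbb E_\theta[g\mid X_s],\qquad R(X_s,D)=\mathbb E_\theta[g\,1_{\{Z\in D\}}\mid X_s]. \tag{8}$$

For $a,b>0$ define

$$w(a,b)=\min\left\{1,\ \tfrac12\log_+(ea/b)\right\}.$$

This is $\frac12+\frac12\log(a/b)$ clipped to $[0,1]$, so $w(a,b)+w(b,a)=1$. The rule is as follows.

- *Step 1:* Split $X_B$ into independent copies $Y_1,Y_2$ of $X_s$, and put $h_j=h(Y_j)$.
- *Step 2:* Select $Y_1$ with probability $w(h_1,h_2)$, and $Y_2$ otherwise.
- *Step 3:* Replay from the selected half until a replay is accepted, and return its output.

If $h_1h_2=0$, return an arbitrary value. Replays use no further measurements.

Step 3 inflates probabilities by $1/h_j$, which may be arbitrarily large. We will show that Step 2 selects a given half with conditional probability at most a constant times $h_j$, so that the two effects cancel.

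### 4.2 Analysis

Fix $\theta$ with $\mathcal E(\theta)\le B/4$ and drop it from the notation. Set

$$m=\mathbb Eg\ge1-\mathcal E/s\ge\tfrac12,\qquad \mu=\frac1m-1\le\frac{2\mathcal E}{B-2\mathcal E}\le1. \tag{9}$$

The first lemma says that no event determined by $X_s$ can make acceptance too unlikely.

**Lemma 4.2.** *If $A\subset\mathbb R^M$ is a Borel set and $\beta=\mathbb P(X_s\in A)$, then*

$$\mathbb E\big[g\,1_{\{X_s\in A\}}\big]\ge m\beta^{1/m}.$$

*Proof.* Assume $\beta>0$. For $t<s$ and $\xi\sim\mathcal N(0,I)$, let

$$p(t,x)=\mathbb P(F),\qquad F=\{x+(s-t)\theta+\sqrt{s-t}\,\xi\in A\}.$$

The function $p$ is smooth and takes values in $(0,1]$. Differentiating the Gaussian density gives $\nabla\log p=v/\sqrt{s-t}$, where $v=\mathbb E[\xi\mid F]$. By Jensen's inequality,

$$e^{\|v\|^2}\le\mathbb E[e^{v^T\xi}\mid F]\le e^{\|v\|^2/2}/p.$$

This proves Hamilton's estimate

$$(s-t)\|\nabla\log p\|^2\le2\log(1/p). \tag{10}$$

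The process $p(t,X_t)=\mathbb P(X_s\in A\mid\mathcal F_t)$ is a martingale. Put $\ell_t=-\log p(t,X_t)$. Itô's formula gives

$$d\big[(s-t)\ell_t\big]=\Big(\tfrac{s-t}2\|\nabla\log p\|^2-\ell_t\Big)dt-(s-t)(\nabla\log p)^TdW_t.$$

By (10) the drift is nonpositive. Thus $(s-t)\ell_t$ is a nonnegative local supermartingale on $[0,s)$, and hence a supermartingale. Optional stopping at $\tau\wedge r$, for $r<s$, gives

$$\mathbb E\big[(s-\tau)\ell_\tau1_{\{\tau\le r\}}\big]\le s\log(1/\beta).$$

Letting $r\uparrow s$ yields $\mathbb E[g\ell_\tau]\le\log(1/\beta)$, where products with $g$ are zero on $\{\tau\ge s\}$. Finally, optional sampling and Jensen's inequality under the probability measure $g\,d\mathbb P/m$ give

$$\mathbb E\big[g\,1_{\{X_s\in A\}}\big]=\mathbb E[g\,e^{-\ell_\tau}]\ge m\exp\big(-\mathbb E[g\ell_\tau]/m\big)\ge m\beta^{1/m}.\qquad\square$$

**Lemma 4.3.** *For every $a>0$,*

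$$\mathbb E\log_+\frac a{h(X_s)}\le e^{\mu-1}a.$$

*In particular, $h(X_s)>0$ almost surely.*

*Proof.* Fix $t>0$, and take $A=\{h<t\}$ in Lemma 4.2. Since $m\beta^{1/m}=\int_0^\beta v^\mu dv$, equation (8) gives

$$\mathbb E\big(t-h(X_s)\big)_+\le t\beta-m\beta^{1/m}=\int_0^\beta(t-v^\mu)\,dv\le\int_0^1(t-v^\mu)_+\,dv. \tag{11}$$

For $x\ge0$ we have

$$\log_+\frac ax=\frac{(a-x)_+}a+\int_0^a\frac{(t-x)_+}{t^2}\,dt,$$

with both sides infinite at $x=0$. By (11) and Tonelli's theorem,

$$\mathbb E\log_+\frac a{h(X_s)}\le\int_0^1\log_+\frac a{v^\mu}\,dv.$$

We bound the last integral using $x\le e^{x-1}$. If $a\ge1$, it equals $\log a+\mu\le e^{\mu-1}a$. If $a<1$ and $0<\mu\le1$, it equals $\mu a^{1/\mu}\le\mu a\le e^{\mu-1}a$. If $a<1$ and $\mu=0$, it vanishes. □

*Proof of Theorem 4.1.* By symmetry of the two halves,

$$\mathbb P(\tilde Z\in D)=2\,\mathbb E\left[w(h_1,h_2)\frac{R(Y_1,D)}{h_1}\right]\le\mathbb E\left[\frac{R(Y_1,D)}{h_1}\log_+\frac{eh_1}{h_2}\right].$$

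Condition on $Y_1$ and apply Lemma 4.3 to the independent half $Y_2$, with $a=eh_1$. Using (8),

$$\mathbb P(\tilde Z\in D)\le e^\mu\,\mathbb E R(Y_1,D)=e^\mu\,\mathbb E[g1_{\{Z\in D\}}]\le e^\mu\,\mathbb P(Z\in D).$$

Now (9) gives (7). Integrating $L(\theta,\cdot)$ gives the risk bound. □

### 4.3 The tradeoff between energy and risk

Let $K(c)$ be the infimum of the $K$ for which $(c,K)$ suffices on every $\Theta$ in every dimension.

**Theorem 4.4.** *In model (3), $K(c)=\infty$ for $c<4$. For $c\ge4$,*

$$\frac c{c-1}\le K(c)\le\exp\left(\frac2{c-2}\right).$$

*Moreover, $K(c)=1+1/c+O(c^{-3/2})$ as $c\to\infty$.*

*Proof.* The first claim follows from (5) and (6), and the upper bound is (7).

For the lower bound, take $\Theta=\{0,1\}$ with zero-one loss. Fix $t>c$ and $a\in(\sqrt{c/t},1)$. With probability $1/t$, use energy $tE_0$ and decide 1 exactly when $\bar y_1>a$. Otherwise use no energy and decide 0. The risk at 0 is at most $\exp(-ta^2E_0/2)$, and the risk at 1 tends to $1-1/t$ as $E_0\to\infty$.

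Suppose that rules of energy $cE_0$ match both risks within a factor $K$. Since $ta^2>c$, inequality (4) forces their probability of deciding 1 under $\theta=1$ to tend to zero. Hence $K\ge t/(t-1)$. Let $t\downarrow c$.

Finally, let $c\ge16$ and split the measurement into independent parts of energies $(c-\sqrt c)E_0$ and $\sqrt cE_0$. Run the strategy on the first part. It fails to finish with probability at most $1/(c-\sqrt c)$, and in that case we apply Theorem 4.1 to the second part. This gives

$$K(c)\le1+\frac{\exp\big(2/(\sqrt c-2)\big)}{c-\sqrt c}=1+\frac1c+O(c^{-3/2}).\qquad\square$$

### 4.4 An implementation using only replays

When $B=cE_0$ with $c>4$, the function $h$ need not be computed. In each round, choose one of $Y_1,Y_2$ uniformly and make two independent replays from it. If both are accepted, return the first output. Otherwise start a new round.

**Proposition 4.5.** *Assume (2) and let $k=(c-2)/(c-4)$. For every $\theta\in\Theta$, the output law of this rule is at most $k$ times the law of $Z$, and the expected number of rounds is at most $k^2$.*

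*Proof.* Insert (11) in the identity $1/x=\int_0^\infty2(t-x)_+t^{-3}dt$. This gives $\mathbb E[1/h_2]\le1/(1-\mu)\le k$. Given the halves, the output comes from $Y_j$ with probability $h_j^2/(h_1^2+h_2^2)$. Since $h_1^2+h_2^2\ge2h_1h_2$,

$$\mathbb P(\tilde Z\in D)=\mathbb E\frac{2h_1R(Y_1,D)}{h_1^2+h_2^2}\le\mathbb E[1/h_2]\;\mathbb P(Z\in D). \tag{12}$$

The expected number of rounds is $\mathbb E[2/(h_1^2+h_2^2)]\le\mathbb E[1/(h_1h_2)]\le k^2$. □

## 5 Exact Gain on a Given Parameter Set

Define the *gain* $G(\Theta)$ as the infimum of the $c>0$ for which $(c,K)$ suffices on $\Theta$ with some finite $K$. It measures the energy advantage that no bounded factor in risk can offset.

For a closed set $\Theta$ with at least two points, let $\Gamma(\Theta)$ be the least $c$ with the following property:

$$\forall y\in\mathbb R^M\ \ \exists z\in\Theta\ \ \forall\theta\in\Theta:\qquad\|z-\theta\|^2\le c\,\|y-\theta\|^2. \tag{13}$$

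The choice $z=\Pi(y)$ shows that $c=4$ has this property. A least $c$ exists because, for each $y$, the sets of admissible $z$ are compact and nested in $c$.

**Theorem 5.1.** *In model (3), $G(\Theta)=\Gamma(\Theta)$ for every closed $\Theta\subset\mathbb R^M$ with at least two points. More precisely:*

- *If $c>\Gamma(\Theta)$, then $(c,K)$ suffices on $\Theta$ for a finite $K$ depending only on $M$, $c$ and $\Gamma(\Theta)$.*
- *If $c<\Gamma(\Theta)$, there is a zero-one loss on $\Theta$-valued estimates, independent of $E_0$, with the following property. Every non-adaptive rule of energy $cE_0$ has, at some $\theta\in\Theta$, a risk that exceeds that of the strategy of Section 3 by a factor exponential in $E_0$.*

The proof is in Appendix 9. In this sense, two steps achieve the whole gain on every closed set.

**Corollary 5.2.** *For such sets, $1\le G(\Theta)\le4$, and $G(\Theta)=1$ if and only if $\Theta$ is convex. If $\Theta$ is a sphere, or is compact and disconnected, then $G(\Theta)=4$.*

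*Proof.* If $y\in\Theta$, then (13) forces $z=y$, so $\Gamma\ge1$. Projection onto a closed convex set is nonexpansive, so $\Gamma=1$ for such sets. Conversely, suppose $\Gamma=1$ and let $y$ be the midpoint of two points of $\Theta$. Applying (13) to those points forces $z=y$. Thus $\Theta$ is closed and midpoint convex, and hence convex.

For a sphere, take $y$ to be the center and $\theta$ antipodal to $z$. For a compact disconnected set, split it into two disjoint nonempty compact parts. Let $\theta_0,\theta_1$ attain the distance $\delta>0$ between the parts, and let $y$ be their midpoint. Every $z\in\Theta$ is at distance at least $\delta$ from one of them, so $\Gamma\ge4$. □

## 6 Waveform and Energy Design for Vector Parameters

### 6.1 Adaptive waveforms

We return to (1) and let the strategy also choose each $u_i$ from a compact library $\mathcal U$. Put $J(u)=H(u)^TH(u)$, and let $\mathcal J$ be the convex hull of these matrices, which is compact. Assume that $\mathcal J$ contains a positive definite matrix $J_0$, so that $\theta$ is identifiable.

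A non-adaptive design of energy $B$ fixes finitely many waveforms and their energies in advance. It has a sufficient statistic with law $\mathcal N(BJ\theta,BJ)$ for some $J\in\mathcal J$, and every $J\in\mathcal J$ arises in this way. Define

$$\kappa=\min\{k\ge0:\ \text{some }J\in\mathcal J\text{ satisfies }kJ\succeq J(u)\text{ for all }u\in\mathcal U\}. \tag{14}$$

**Theorem 6.1.** *Under these assumptions, there is one non-adaptive design of energy $4\kappa E_0$ with the following property. For every strategy satisfying (2), the design yields an output whose law is at most $e$ times that of the adaptive output at every $\theta\in\Theta$.*

*Conversely, let $c<4\kappa$. There are a finite set $\Theta$ and, for all large $E_0$, a strategy satisfying (2) whose worst-case MSE is smaller than that of every non-adaptive design and estimator of energy $cE_0$ by a factor exponential in $E_0$.*

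The proof is in Appendix 10. For a real or complex scalar parameter, every $J(u)$ is a multiple of the identity, so $\kappa=1$. The 6 dB limit then covers waveform adaptation as well.

### 6.2 Predetermined waveform sequences

The factor $\kappa$ is not needed if the waveforms change according to a fixed schedule.

**Proposition 6.2.** *In (1), fix $u_1,u_2,\dots$ and $E_i=1$, so that the strategy chooses only when to stop and what to return. Assume (2), and let $T>1$ and $b>4$. A non-adaptive design of energy at most $bTE_0$ yields an output whose law is at most $(1-1/T)^{-b/(b-4)}$ times that of $Z$ at every $\theta\in\Theta$.*

*Proof.* Send each of the first $n=\lfloor TE_0\rfloor$ waveforms with energy $b$, and split the data into two independent halves. From either half, adding noise produces a copy of $(y_1,\dots,y_n)$. Its noise has correlation $\varrho=\sqrt{2/b}$ with the standardized noise of that half. Accept a replay on this copy when $N\le n$.

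Let $f\in[0,1]$ be the acceptance probability given the copy, and $h$ the acceptance probability given the half. Markov's inequality gives $\mathbb Ef\ge1-1/T$. Borell's inequality [16] states that if $\xi,\xi'$ are $\varrho$-correlated standard Gaussian vectors, $f\ge0$, $r<q<1$ and $\varrho^2\le(1-q)/(1-r)$, then $\|\mathbb E[f(\xi')\mid\xi]\|_r\ge\|f\|_q$. Taking $r=-1$ and $q=1-4/b$, and using $f^q\ge f$, we obtain $\mathbb E[1/h]\le(1-1/T)^{-1/q}$. The rule of Section 4.4 and inequality (12) complete the proof. □

## 7 Applications

### 7.1 MIMO Channel Estimation

Let $y_i=\sqrt{E_i}\,Vu_i+n_i$, where $V$ is an unknown complex channel matrix with $n_t$ columns. If a fixed training block is repeated with adaptive power, Theorem 4.1 applies with constants 4 and $e$, whatever the array size or the structure assumed of $V$. If the set of possible channels is closed and convex and the block has rank $n_t$, Corollary 5.2 gives $G=1$.

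If all unit vectors may be chosen adaptively, then $\kappa=n_t$. To see this, note that up to a common constant the elements of $\mathcal J$ are the forms $\operatorname{tr}(VSV^H)$, with $S\succeq0$ and $\operatorname{tr}S=1$. The choice $S=I/n_t$ and the bound $\|Vu\|\le\|V\|_F$ give $\kappa\le n_t$. Conversely, every such $S$ has a unit vector $u$ with $u^HSu\le1/n_t$. Taking $V$ with the single nonzero row $u^H$ gives $\kappa\ge n_t$. The sharp energy factor over all channel classes is therefore $4n_t$.

### 7.2 Inverse Scattering Problem

Suppose a fixed illumination gives orthonormal signatures to at least two voxels. Theorem 5.1 gives the gains in Table 2.

| Scene | Parameter set | Gain $G$ |
|---|---|---|
| Arbitrary coefficients | linear space | 1 (0 dB) |
| One scatterer, unknown voxel and real amplitude | coordinate axes | 2 (3 dB) |
| One scatterer, unknown voxel, known nonzero amplitude | finite set | 4 (6 dB) |
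| One scatterer, only the phase unknown | circle | 4 (6 dB) |

Table 2: Gain of adaptive energy allocation for four classes of scenes.

Only the second row is not covered by Corollary 5.2. Let $\mathbf e_j$ be the coordinate vectors. By symmetry, assume $y_1=a\ge y_2=b\ge|y_j|$ for all $j\ge2$, and take $z=(a-b)\mathbf e_1$. For $\theta=t\mathbf e_1$,

$$\|z-\theta\|^2\le2(a-t)^2+2b^2\le2\|y-\theta\|^2.$$

For $\theta=t\mathbf e_j$ with $j\ge2$, the bound $(a-b)^2\le a^2-b^2$ gives

$$\|z-\theta\|^2\le(a-b)^2+2b^2+2(t-y_j)^2\le2a^2+2(t-y_j)^2\le2\|y-\theta\|^2.$$

Thus $\Gamma\le2$. For the reverse inequality take $y=\mathbf e_1+\mathbf e_2$. Every $z\in\Theta$ has $z_j=0$ for some $j\in\{1,2\}$, and $\theta=2\mathbf e_j$ gives $\|z-\theta\|^2\ge4=2\|y-\theta\|^2$.

## 8 Conclusions

With a fixed waveform in Gaussian noise, one measurement of four times the average energy matches any adaptive allocation within a factor $e$ in every risk. No smaller multiple achieves a finite factor for all problems. On a given closed parameter set, the threshold is the measure of nonconvexity in (13), and two steps attain it. Adaptive waveforms multiply the worst-case threshold by exactly $\kappa$. The value of $K(4)$, which lies in $[4/3,e]$, remains open.

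## 9 Appendix: Proof of Theorem 5.1

Write $\Gamma=\Gamma(\Theta)$.

### 9.1 The case $c>\Gamma$

Replacing $\Theta$ by $\sqrt{E_0}\,\Theta$ leaves $\Gamma$ unchanged and reduces the problem to $E_0=1$. Choose $T\in(1,c/\Gamma)$, and then $b$ so large that $p:=1-1/T-M/b^2>0$. For $z\in\Theta$ let

$$F_z=\{\tau\le T,\ \|X_\tau-\tau z\|\le b\}.$$

Wald's identity gives $\mathbb E_z\|X_\tau-\tau z\|^2=M\,\mathbb E_z\tau\le M$. By Markov's inequality, $\mathbb P_z(F_z)\ge p$.

The non-adaptive rule observes $X_c/c=\theta+\xi/\sqrt c$, with $\xi\sim\mathcal N(0,I)$. It rounds this vector to a point $y$ of a fixed countable grid, at distance at most 1. To each grid point we assign a point $z\in\Theta$ satisfying (13) with constant $\Gamma$. The rule then runs the strategy on synthetic data with parameter $z$, conditioned on $F_z$, and returns the output.

For each fixed $z$, the likelihood ratio on $\mathcal F_\tau$ satisfies, on $F_z$,

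$$\frac{d\mathbb P_z}{d\mathbb P_\theta}=\exp\Big((z-\theta)^T(X_\tau-\tau z)+\tfrac\tau2\|z-\theta\|^2\Big)\le\exp\Big(b\|z-\theta\|+\tfrac T2\|z-\theta\|^2\Big).$$

The selected point satisfies $\|z-\theta\|\le Q:=\sqrt\Gamma\,(1+\|\xi\|/\sqrt c)$. Hence

$$\mathbb P_\theta(\tilde Z\in D)\le p^{-1}\,\mathbb E\big[e^{bQ+TQ^2/2}\big]\,\mathbb P_\theta(Z\in D).$$

The expectation is finite because $T\Gamma<c$. The resulting constant depends only on $M$, $c$ and $\Gamma$.

### 9.2 The case $c<\Gamma$

Choose $y$ for which no $z$ satisfies (13). Consider the compact sets

$$\{z\in\Theta:\ \|z-\theta\|\le\sqrt c\,\|y-\theta\|+\eta\},\qquad\theta\in\Theta,\ \eta>0.$$

Their intersection is empty, so some finite subfamily has empty intersection. Let $\theta_1,\dots,\theta_k$ be its centers and $\eta$ its smallest margin. Define

$$r(\theta)=\sqrt c\,\|y-\theta\|+\eta,\qquad L(\theta,z)=1_{\{\|z-\theta\|>r(\theta)\}},\quad z\in\Theta.$$

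Every $z\in\Theta$ has $L(\theta_j,z)=1$ for some $j$. For any non-adaptive rule $\tilde\theta$ of energy $cE_0$, there is therefore a $j$ with $\mathbb P_y(L(\theta_j,\tilde\theta)=1)\ge1/k$. By (4), its risk at $\theta_j$ is at least

$$\Phi\Big(\Phi^{-1}(1/k)-\sqrt{E_0}\,\big(r(\theta_j)-\eta\big)\Big)=\exp\Big(-\tfrac{E_0}2\big(r(\theta_j)-\eta\big)^2+o(E_0)\Big).$$

By Lemma 3.1, the two-step strategy has risk at most $\exp(-E_0r(\theta_j)^2/2+o(E_0))$ there. Since $r(\theta_j)\ge\eta$, the ratio is at least $\exp(E_0\eta^2/2+o(E_0))$, uniformly over the finitely many $j$. □

## 10 Appendix: Proof of Theorem 6.1

### 10.1 Upper bound

Let $J$ attain the minimum in (14) and put $J_*=\kappa J$. Then $J_*\succeq J_0\succ0$. Consider model (3) with parameter $\phi=J_*^{1/2}\theta$ and measurements $\zeta_i\sim\mathcal N(\sqrt{E_i}\,\phi,I)$.

The matrix $C_i=H(u_i)J_*^{-1/2}$ satisfies $C_i^TC_i\preceq I$. With fresh standard Gaussian noise $n_i'$, the vector

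$$C_i\zeta_i+(I-C_iC_i^T)^{1/2}n_i'$$

has conditional law $\mathcal N(\sqrt{E_i}H(u_i)\theta,I)$ given the past. Thus every strategy for (1) is realized by a strategy for (3) with the same energies.

Theorem 4.1 with $B=4E_0$ needs only an observation with law $\mathcal N(B\phi,BI)$. The design $J$ with energy $\kappa B$ provides one, after its sufficient statistic is multiplied by $J_*^{-1/2}$.

### 10.2 Lower bound

Let $c<4\kappa$. By (14), for each $J\in\mathcal J$ there are $u\in\mathcal U$ and a vector $v$ with $v^TJ(u)v=1$ and $c\,v^TJv<4$. By compactness of $\mathcal J$, there are finitely many such pairs $(u^{(j)},v_j)$, $j\le k$, and an $\eta\in(0,1)$ such that

$$\min_j\ c\,v_j^TJv_j\le4(1-\eta)\qquad\text{for all }J\in\mathcal J. \tag{15}$$

Put $\epsilon=\eta/2$ and $\Theta=\bigcup_j\{a_j,a_j+v_j\}$. Choose the $a_j$ so far apart that $\epsilon(\theta-\theta')^TJ_0(\theta-\theta')\ge8$ whenever $\theta$ and $\theta'$ lie in different pairs.

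The adaptive strategy first spends $\epsilon E_0$ on the design $J_0$, and selects the pair $j$ that contains the maximum likelihood estimate. By a union bound, this pair is wrong with probability at most $2ke^{-E_0}$. From then on it transmits $u^{(j)}$ and forms the scalars

$$\big(H(u^{(j)})v_j\big)^T\big(y_i-\sqrt{E_i}\,H(u^{(j)})a_j\big).$$

If the pair is correct, these follow model (3) with parameter 0 or 1. Apply the strategy of Section 3 to them with budget $(1-\epsilon)E_0-1$, and return the corresponding member of the pair.

For large $E_0$ the average energy is at most $E_0-1+2ke^{-E_0}(E_0+E_0^2)\le E_0$. Since $\Theta$ is finite, Lemma 3.1 bounds the worst-case MSE by $\exp(-(1-\epsilon)E_0/2+o(E_0))$.

For a non-adaptive design $J$ of energy $cE_0$, choose $j$ attaining the minimum in (15). The argument for (6), applied to that pair, bounds its worst-case MSE below by

$$\frac{\|v_j\|^2}4\,\Phi\Big(-\tfrac12\sqrt{cE_0\,v_j^TJv_j}\Big)\ge\exp\big(-(1-\eta)E_0/2+o(E_0)\big),$$

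uniformly in $J$. The ratio of the two worst-case MSEs is at least $\exp(\eta E_0/4+o(E_0))$. □

## References

[1] R. Rangarajan, R. Raich, and A. O. Hero III, "Adaptive energy allocation for estimation in linear models," manuscript, February 2007.

[2] E. Bashan, R. Raich, and A. O. Hero III, "Optimal two-stage search for sparse targets using convex criteria," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[3] J. Haupt, R. M. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[4] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[5] J. Wolfowitz, "Minimax estimates of the mean of a normal distribution with known variance," *Ann. Math. Statist.*, vol. 21, 1950.

[6] S. A. Aivazian, "Comparison of the optimal properties of the Wald and Neyman–Pearson criteria," *Theory Probab. Appl.*, vol. 4, 1959.

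[7] R. Bechhofer, "A note on the limiting relative efficiency of the Wald sequential probability ratio test," *J. Amer. Statist. Assoc.*, vol. 55, 1960.

[8] A. J. Viterbi, "The effect of sequential decision feedback on communication over the Gaussian channel," *Inform. Control*, vol. 8, 1965.

[9] H. Doerks, E. Ekström, and Y. Wang, "The relative efficiency of sequential tests," arXiv:2603.00216, 2026.

[10] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun, "Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors," arXiv:2602.03972, 2026.

[11] Z. Li and T. Liu, "Ranking experiments under sequential sampling," arXiv:2608.19897, 2026.

[12] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inform. Theory*, vol. 14, 1968.

[13] A. Lalitha and T. Javidi, "Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test," *Proc. IEEE Int. Symp. Inform. Theory*, 2016.

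[14] E. Tuncel, "On error exponents in hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[15] R. S. Hamilton, "A matrix Harnack estimate for the heat equation," *Comm. Anal. Geom.*, vol. 1, 1993.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[17] S. Dughmi, J. D. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," *Proc. ACM Symp. Theory of Computing*, 2017.

[18] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
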